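# A Short Correctness Proof for Abortable Recoverable Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jayanti and Joshi designed the first recoverable mutual exclusion algorithm that supports aborts, and derived its correctness from an inductive invariant with thirteen conditions. We prove their main theorem, for the same algorithm, without that invariant. The central fact is that a process is chosen, receives the lock, and gives it up all within one attempt.

Like the original, our proof treats the algorithm's min-array as a component that is linearizable under crashes, wait-free, and adaptive. Given such a component, we obtain all twelve correctness properties. We also obtain bounds of $O(\min(k,\log n))$ remote memory references per passage and $O(f+\min(k,\log n))$ per attempt on DSM and Relaxed CC machines. Here $n$ is the number of processes, $k$ the point contention, and $f$ the number of crashes in the attempt. On Strict CC machines we sharpen the original bounds $O(n)$ and $O(f+n)$ to $O(k)$ and $O(f+k)$. An appendix constructs a suitable min-array from variables that hold $n$ entries each.

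## 1 Introduction

With non-volatile main memory (NVRAM), shared variables survive a process crash, although the registers of the crashed process do not. A restarted process can therefore try to continue its work, but it does not know which of its last instructions took effect. Golab and Ramaraju [4] recast Dijkstra's mutual exclusion problem [3] for this setting as *Recoverable Mutual Exclusion* (RME).

A process that crashes in the critical section (CS) keeps all others out until it returns. This makes it valuable for a waiting process to be able to *abort*, a feature advocated for ordinary locks by Scott and Scherer [12]. Jayanti and Joshi [9] gave the first algorithm that is both recoverable and abortable. Its code has only 29 lines, and our purpose is to give it a comparably short proof.

### 1.1 RMR complexity

Cost is measured in *remote memory references* (RMRs). On a *Distributed Shared Memory* (DSM) machine, each variable is local to one process, and an access by any other process is an RMR.

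On a *Cache-Coherent* (CC) machine, every non-read operation is an RMR. So is a read of a variable that is absent from the reader's cache, and such a read brings the variable in. In the *Strict* CC model, every non-read operation evicts its variable from all caches. In the *Relaxed* CC model, only an operation that changes the value does so.

### 1.2 Adaptive complexity

A process is *active* if it is outside the remainder section or has yet to finish recovering from a crash. The *point contention* of an interval is the largest number of processes that are simultaneously active in it. An adaptive bound depends on this number and is constant when the contention is constant.

### 1.3 Our contribution

We prove the main theorem of [9] for any min-array that meets the specification R1–R3 of Section 3.1. No lemma or invariant of [9] is used. Three observations carry the proof.

1. Only the owner of the lock releases it.
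2. A decision to give the lock to a process becomes void as soon as the lock has an owner.
3. After a process withdraws its request, and before it leaves, the lock has an owner at some moment.

The first gives mutual exclusion and critical section reentry. The other two confine every grant of the lock to a single attempt (Lemma 5), which leads to both first-come-first-served order and starvation freedom.

### 1.4 Comparison to Jayanti and Joshi's proof

The only earlier proof we know of is the one in [9]. Its invariant has thirteen conditions, most with several clauses, and some of them relate the program counters and registers of different processes. They must be checked against every line of code and against crashes, an induction that [9] defers to a longer version. Our proof has no such case analysis, and its lemmas are established one after another.

The races that the algorithm must survive were identified in the informal description in [9, Section 3.2], as were the roles of fresh tokens, sequence numbers, and self-promotion. Lemmas 2–5 build on that intuition. What we add is a formulation that makes it a complete proof under arbitrary crashes and that also yields the fairness properties.

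### 1.5 Related research

The algorithm descends from Jayanti's abortable lock [6] and from Jayanti and Joshi's recoverable lock [8]. Its min-array is an instance of Jayanti's $f$-arrays [5]. Logarithmic worst-case cost is optimal for read, write, and CAS [2].

Katzan and Morrison [10] use fetch&add to obtain a sublogarithmic abortable RME lock, which is not first-come-first-served. Their explanation of why an aborting process cannot be handed the lock after it leaves is also close to our Lemma 5. A later recoverable lock for system-wide crashes [7] is again verified by an inductive invariant. We argue instead from the order of events, in the style of Lamport's proof of the Bakery algorithm [11].

## 2 Specification of the problem

We use the model and the properties of [9].

### 2.1 Runs, passages, and attempts

There are $n\ge2$ processes. They share persistent variables that support read, write, and compare&swap (CAS), and each instruction accesses at most one variable. The model places no bound on the size of a variable. The environment controls a Boolean $\mathrm{AbortSignal}[p]$, which only $p$ reads.

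Process $p$ starts in the remainder section and has three methods. The methods `try` and `recover` return IN_CS or IN_REM, which places $p$ in the CS or in the remainder. From the CS, $p$ invokes `exit`, which leads to the remainder.

A *run* is a sequence of steps. In a *normal step*, a process executes its next instruction. A *crash step* moves a process to the remainder, gives its other registers arbitrary values, and empties its cache.

The abstract variable $status_p$ is initially *good*. If $p$ crashes with good status in `try`, the CS, `exit`, or `recover`, its status becomes *recover-from-try*, *recover-from-cs*, *recover-from-exit*, or *recover-from-rem*, respectively. Other crashes leave the status unchanged, and a return from `recover` makes it good. From the remainder, $p$ may always invoke `recover`, and it may invoke `try` only with good status. Process $p$ is active unless it is in the remainder with good status.

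A *passage* lasts from a step in which $p$ leaves the remainder until $p$ is next there. An *attempt* lasts from a step in which $p$ leaves the remainder with good status until $p$ next returns there by a normal step. An infinite run is *fair* if every process that is active in a configuration takes a later step.

### 2.2 Desirable properties

Below, "bounded" refers to the process's own steps, and the bound may depend on $n$ but not on the run.

- **P1. Mutual Exclusion.** No two processes are ever in the CS together.
- **P2. Bounded Exit.** A crash-free execution of `exit` is bounded.
- **P3. Weak Starvation Freedom.** In a fair infinite run with finitely many crashes, no process stays in `try` forever.
- **P4. Starvation Freedom.** The same holds in every fair infinite run in which each attempt has finitely many crashes.
- **P5. First-Come-First-Served (FCFS).** There is a $b$ with the following property. Suppose $p$ takes $b$ consecutive normal steps in an attempt $A$ before an attempt $A'$ of another process $q$ starts. Suppose also that, in $A$, $p$ receives no abort signal and does not later crash in `try`. Then $q$ does not enter the CS in $A'$ before $p$ enters it in $A$.
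- **P6. Critical Section Reentry.** After $p$ crashes in the CS, no other process enters the CS before $p$ does.
- **P7. Bounded Recovery to CS.** A crash-free `recover` with status *recover-from-cs* is bounded and returns IN_CS.
- **P8. Bounded Recovery to Exit.** A crash-free `recover` with status *recover-from-exit* is bounded.
- **P9. Fast Recovery to Remainder.** A crash-free `recover` with status *good* or *recover-from-rem* is bounded independently of $n$.
- **P10. Bounded Recovery to Remainder.** A `recover` with status *recover-from-try* that returns IN_REM is bounded.
- **P11. Bounded Abort.** Suppose $p$ is in `try`, or in `recover` with status *recover-from-try*. If from then on its abort signal is true and it does not crash, it reaches the CS or the remainder in a bounded number of steps.
- **P12. No Trivial Aborts.** If $p$'s abort signal is false from an invocation of `try` onward and $p$ does not crash, that call does not return IN_REM.

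## 3 The Algorithm

Figure 1 shows the algorithm of [9] with its original line numbers. The figure in [9] prints the initial value of $\mathrm{Go}[p]$ as $\bot$. We use $-1$, as the text and the invariant of that paper require.

```
Persistent variables and initial values:
    Token = 1,   Seq = 1,   CSStatus = (0,1),
    Go[p] = -1  and  Registry[p] = (p,∞)  for every p

 1  Remainder Section

    try():
 2    tok ← Token
 3    CAS(Token, tok, tok+1)
 4    Go[p] ← tok
 5    Registry[p].write((p,tok))
 6    promote(false)
 7    wait till Go[p] = 0 or AbortSignal[p]
 8    if Go[p] = 0: return IN_CS
 9    return abort()

10  Critical Section

    exit():
11    Registry[p].write((p,∞))
12    s ← Seq
13    Seq ← s+1
14    CSStatus ← (0,s+1)
15    promote(false)
16    Go[p] ← -1

    recover():
17    if Go[p] = -1: return IN_REM
18    return abort()

    abort():
19    Registry[p].write((p,∞))
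20    promote(true)
21    if CSStatus = (1,p): return IN_CS
22    Go[p] ← -1
23    return IN_REM

    promote(flag):
24    (b,s) ← CSStatus;  if b = 1: { peer ← s; go to Line 27 }
25    (peer,tok) ← Registry.findmin()
          if tok = ∞ and flag: peer ← p  else if tok = ∞: return
26    if not CAS(CSStatus, (0,s), (1,peer)): return
27    g ← Go[peer];  if g ∈ {-1,0}: return
28    if CSStatus ≠ (1,peer): return
29    CAS(Go[peer], g, 0)
```

**Figure 1.** Jayanti and Joshi's algorithm, as executed by process $p$. Lowercase variables are registers of $p$.

### 3.1 Shared variables and their purpose

$\mathrm{Token}$ orders the requests, and $\mathrm{Go}[p]$ is where $p$ waits. We call $p$ the *owner* when $\mathrm{CSStatus}=(1,p)$, and we call the lock *free* when it has no owner. $\mathrm{Seq}$ numbers the periods in which the lock is free.

$\mathrm{Registry}$ is a min-array. Only $p$ writes $\mathrm{Registry}[p]$, and `findmin` returns the entry $(q,t)$ with the least $t$, breaking ties by $q$. We call $p$ *registered* when $\mathrm{Registry}[p]\ne(p,\infty)$. The min-array is implemented from read, write, and CAS, and has the following specification when used in Figure 1.

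- **R1. Linearizability.** A completed operation takes effect at one instant during its execution. A write interrupted by a crash either never takes effect, or does so after its invocation and before any later write of the same process takes effect.
- **R2. Wait-freedom.** Every operation takes a bounded number of steps.
- **R3. Cost.** In all three machine models, `findmin` incurs $O(1)$ RMRs, and a write with point contention $k$ incurs $O(\min(k,\log n))$. In an attempt with $f$ crashes and point contention $k$, the writes together incur $O(f+\min(k,\log n))$.

These are the guarantees that [9, Sections 3.1 and 4.1] imports from [5] and [8, Lemma 2]. The clause on interrupted writes is implicit there, since the invariant of [9] treats each operation as a single step. So that our theorem need not rest on this citation, the appendix proves R1–R3 for an explicit implementation.

### 3.2 Informal description

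A process takes a token, registers, and waits. If the lock is free, `promote` tries to give it to the first registered process (Lines 24–26). It also wakes the owner (Lines 27–29). An aborting or recovering process deregisters and calls `promote`, nominating itself if nobody is registered. It then checks whether it has become the owner.

## 4 Proof of Correctness

Fix a run, and place each Registry operation at the instant given by R1. We use four terms.

- A *release* is an execution of Line 14.
- A *grant to $p$* is a successful CAS at Line 26 with $peer=p$.
- The *selection* of a grant is the `findmin` at Line 25 of the same call.
- A *session* of $p$ lasts from an execution of Line 4 by $p$ until $p$ next executes Line 16 or 22, or forever if it never does. A session may span crashes.

Only grants and releases change $\mathrm{CSStatus}$. At the selection of a grant to $p$, either $p$ is registered, or the caller is $p$ itself, executing Line 20.

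### 4.1 Sessions and ownership

The first lemma collects facts that can be read off the code.

**Lemma 1 (Sessions).**

(a) *An attempt executes Line 4 at most once. The value written, called its token, is positive. It is smaller than the token of any attempt that starts after this write.*

(b) *$\mathrm{Go}[p]\neq-1$ exactly during the sessions of $p$. Within a session, the only possible change to $\mathrm{Go}[p]$ is from the token to $0$. Each session lies within one attempt, and $p$ executes Lines 5–8, 10–16, and 19–22 only in a session.*

(c) *A session that ends does so with a crash-free execution of Lines 11–16 or of Lines 19–22, called its closing sequence. Process $p$ is registered only in a session, with that session's token, and only before the write in the closing sequence returns.*

*Proof.* (a) An attempt can invoke `try` only in its first step. $\mathrm{Token}$ never decreases, and after Line 3 it exceeds the value read at Line 2, whether or not the CAS succeeds.

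(b) Apart from $p$'s Lines 4, 16, and 22, only Line 29 can change $\mathrm{Go}[p]$, and it replaces a positive value by $0$. An attempt ends only after Line 16 or 22, or when Line 17 reads $-1$. A passage reaches the listed lines only after executing Line 4 or reading a value other than $-1$ at Line 17, and it executes none of them after Line 16 or 22.

(c) A crashed process restarts at Line 17, so it can reach Line 16 or 22 only by running the whole sequence. The rest follows from R1, because only Line 5 writes a finite token to the Registry, and both sequences begin by writing $(p,\infty)$. ∎

**Lemma 2 (Ownership).** *A process whose program counter is in Lines 10–14 is the owner. Hence an owner remains the owner until it performs a release itself.*

*Proof.* Consider the first configuration in which the first claim fails, say for $p$. Up to that point, every release was made by the owner, and every grant found the lock free. So a process could lose ownership only by executing Line 14 itself, which moves it to Line 15. Thus $p$ has just entered the CS without being the owner. Since `try` and `recover` contain no release, we get a contradiction if $p$ was the owner at any time during the call that has just returned.

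If $p$ entered through Line 21, it was the owner there. Otherwise it entered through Line 8, so some process changed $\mathrm{Go}[p]$ from $p$'s token $t$ to $0$ at Line 29. That process had read $t$ at Line 27. The tokens of $p$ are distinct, so this read came after Line 4 of $p$'s current call. Between the read and the CAS, the process saw at Line 28 that $p$ was the owner. ∎

**Lemma 3 (Fresh Selection).** *The lock is free from the selection of a grant until the grant.*

*Proof.* By Lemma 2, no other process writes $\mathrm{Seq}$ while one is in Lines 12–14. So Line 13 always increments $\mathrm{Seq}$, and each release writes a free value that $\mathrm{CSStatus}$ has never held before. A grant finds the same free value that its call read at Line 24. Therefore $\mathrm{CSStatus}$ has not changed since that read. ∎

**Lemma 4 (Promotion).** *Suppose a call of `promote` returns, and either its flag is true or some process is registered throughout the call. Then the lock has an owner at some time during the call.*

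*Proof.* Otherwise no grant occurs during the call and, by Lemma 2, no release does. So $\mathrm{CSStatus}$ keeps the free value read at Line 24. By hypothesis the call does not return at Line 25. Its CAS at Line 26 then succeeds, a contradiction. ∎

The next lemma is the heart of the proof.

**Lemma 5 (Confinement).** *For every grant to $p$, a single session of $p$ contains the selection, the grant, and the whole period of ownership that the grant begins.*

*Proof.* At the selection, $p$ is registered or is executing Line 20, so it is in a session $S$. If $S$ never ends, we are done. Otherwise let $u$ be the execution of Line 14 or Line 21 in the closing sequence of $S$. Just after $u$, process $p$ is not the owner. It therefore suffices to show that the grant precedes $u$.

If $p$ selected itself at Line 20, the grant belongs to the same execution of Line 20, and every such execution in $S$ precedes $u$.

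Otherwise $p$ was registered at the selection. By Lemma 1(c), the selection precedes the return of the write in the closing sequence. Between that return and $u$ there is a moment at which the lock has an owner: for Lines 11–16 by Lemma 2, and for Lines 19–22 by Lemma 4 applied to Line 20. By Lemma 3, the grant has occurred by that moment. ∎

**Lemma 6 (No Overtaking).** *Suppose $p$ completes Line 5 before an attempt $A'$ of another process $q$ starts. Until $p$ invokes another write on the Registry, $q$ is not the owner at any time in $A'$.*

*Proof.* Otherwise, by Lemma 5, the selection that led to this ownership also lies in $A'$. At that selection, $\mathrm{Registry}[p]$ holds $p$'s token, while $\mathrm{Registry}[q]$ holds a larger token or $\infty$, by Lemma 1. So `findmin` returns a finite entry of a process other than $q$, and $q$ is not selected. ∎

### 4.2 The twelve properties

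The only loop in Figure 1 is at Line 7. By R2, there is a number $B$, depending only on $n$, such that every call of `try`, `exit`, or `recover` takes fewer than $B$ steps outside Line 7, counting its invocation.

**Lemma 7 (Mutual Exclusion and Reentry).** *P1, P6, and P7 hold.*

*Proof.* P1 follows from Lemma 2, since there is at most one owner. A process $p$ that crashes in the CS remains the owner until its own release, which it can reach only through the CS. This gives P6. Meanwhile $p$ is in a session, by Lemma 5. So a crash-free `recover` passes Line 17 and returns IN_CS at Line 21 within $B$ steps, which gives P7. ∎

**Lemma 8 (Exit, Recovery, and Aborts).** *P2 and P8–P12 hold.*

*Proof.* The choice of $B$ gives P2, P8, and P10. It also gives P11, because a signal that stays true ends the loop at Line 7 in $O(1)$ steps.

A `recover` with status *good* or *recover-from-rem* belongs to an attempt that began with `recover`. Such an attempt has no session, so the call returns at Line 17. This gives P9.

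Without a crash or an abort signal, $p$ leaves Line 7 only by reading $\mathrm{Go}[p]=0$. This value persists by Lemma 1(b), so Line 8 returns IN_CS. This gives P12. ∎

**Lemma 9 (First-Come-First-Served).** *P5 holds with $b=B$.*

*Proof.* We may assume that $p$ has not entered the CS in $A$ when $A'$ starts. Then its $B$ consecutive normal steps lie in one call of `try` or `recover`, since a return would put $p$ in the CS or end $A$. One of these steps must be at Line 7. So the call is `try`, and $p$ completes Line 5 before $A'$ starts.

As $p$ neither crashes in this call nor receives a signal, it invokes no further write on the Registry before entering the CS. Until then, $q$ is not the owner in $A'$, by Lemma 6, and hence is not in the CS, by Lemma 2. ∎

**Lemma 10 (Starvation Freedom).** *P4 holds, and hence so does P3.*

*Proof.* Consider a fair infinite run with finitely many crashes in each attempt. Call an attempt *stuck* if its process eventually stays at Line 7 forever. We need two facts.

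(i) *Every attempt ends or is stuck.* Its last passage has no crash and consists of at most two method calls, and only Line 7 can loop.

(ii) *If a process is in a call of `promote`, or is about to start one, then it either finishes that call or later executes another in full.* Suppose it crashes first. Then its attempt cannot reach Line 7 again, so the attempt ends, by (i). The closing sequence of its session comes after the crash and contains a full call.

Now suppose that $p$ stays in `try` forever. Then its attempt is stuck, and $p$ is registered forever after completing Line 5. By Lemma 6, only the finitely many attempts that have started by then can ever own the lock. By (i), each of them makes finitely many releases. Since grants and releases alternate, $\mathrm{CSStatus}$ eventually stops changing.

*Case 1: the final value is free.* Take the later of two events: the completion of $p$'s Line 5, and the last release, if there is one. From then on, the lock is free and $p$ is registered. The process that performed this event is about to call `promote`. By (ii), a full call takes place after the event, contradicting Lemma 4.

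*Case 2: the final value is $(1,q)$.* By Lemma 5, the last grant lies in a session of $q$ that never ends. By (i), $q$'s attempt is stuck. So $\mathrm{Go}[q]$ holds $q$'s token throughout the session, since a $0$ would persist and end the wait.

By (ii), the process that made the last grant either finishes that call or later executes a full call, which reads $(1,q)$ at Line 24. Either way, it reaches Line 27 with $peer=q$ and reads the token. It then passes Line 28 and sets $\mathrm{Go}[q]$ to $0$ at Line 29, a contradiction. ∎

### 4.3 RMR complexity

On a DSM machine, we make $\mathrm{Go}[p]$ and $\mathrm{AbortSignal}[p]$ local to $p$.

**Lemma 11 (Cost of Waiting).** *In a passage with point contention $k$, Line 7 incurs no RMRs on a DSM machine, $O(1)$ on a Relaxed CC machine, and $O(k)$ on a Strict CC machine.*

*Proof.* On a DSM machine both variables are local. On a CC machine the abort signal costs $O(1)$, since no process applies a non-read operation to it. The value of $\mathrm{Go}[p]$ changes at most once during the wait, and the first read after that change ends the loop. This settles the Relaxed model.

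In the Strict model we must also count the failed CAS operations on $\mathrm{Go}[p]$ while it holds $p$'s token. Such a CAS expects a different value, so the corresponding Line 27 preceded $p$'s Line 4. Its process was therefore between Lines 27 and 29 of that call when $p$ executed Line 4. At most $k-1$ other processes were active at that moment, and each contributes at most one such CAS. ∎

### 4.4 Main theorem

**Theorem 1.** *With any Registry that satisfies R1–R3, the algorithm in Figure 1 is an abortable RME algorithm for $n$ processes that uses only read, write, and CAS and satisfies P1–P12. Its RMR complexity is as follows, where $k\le n$ is the point contention of the passage or attempt and $f$ is the number of times the process crashes in the attempt.*

| Machine | Per passage | Per attempt |
|---|---|---|
| DSM, Relaxed CC | $O(\min(k,\log n))$ | $O(f+\min(k,\log n))$ |
| Strict CC | $O(k)$, hence $O(n)$ | $O(f+k)$, hence $O(f+n)$ |

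*Proof.* Lemmas 7–10 give P1–P12. Outside Line 7, a passage executes at most three Registry writes, at most three `findmin` operations, and $O(1)$ other instructions. An attempt has at most $f+1$ passages, and only the first can reach Line 7. The bounds now follow from R3 and Lemma 11. ∎

## Appendix: A min-array that satisfies R1–R3

A reader who accepts the min-array on the same terms as [9] can skip this appendix. The construction stores $n$ entries in a variable, as the model allows. It therefore does not give the $O(n)$-word space bound mentioned in the introduction of [9], which is not part of the theorem. Its ingredients are known: double refresh on a tree and adaptive choice of a leaf [1, 5], and checkpointing [8].

**The tree.** A *table* assigns a pair (version, value) to each process. The join $x\sqcup y$ keeps, for each process, the pair with the larger version. Let $L=\lceil\log_2 n\rceil$. Take a binary tree with *shared leaves* $E_1,\dots,E_L$, where $E_j$ has depth $j$, and with one *private leaf* per process at depth at most $2L$. Every node holds a table, which initially gives each $p$ version $0$ and value $(p,\infty)$. The contents of the Registry are the values in the root, so `findmin` is a single read.

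**Pushing a pair.** Process $p$ *pushes* its latest pair $e$ as follows. We identify $e$ with the initial table in which $p$'s pair is replaced by $e$.

1. For $j=1,\dots,L$: read $x$ from $E_j$, perform $\mathrm{CAS}(E_j,x,x\sqcup e)$, read $E_j$ again, and stop at this leaf if it contains $e$. If the loop finishes without stopping, write $e$ to $p$'s private leaf.
2. For each proper ancestor $N$ of the chosen leaf, from the bottom up, do the following twice: read $x$ from $N$, read $y$ and $z$ from its children, and perform $\mathrm{CAS}(N,x,x\sqcup y\sqcup z)$.

Tables only grow, so no node returns to an earlier value. If a child of $N$ contains $e$ before the two rounds, then $N$ contains $e$ after them. This is clear if either CAS succeeds. Otherwise $N$ changed during each round. The process that changed it in the second round read $N$ after the change in the first, and read the children later still, so it installed $e$. Thus a completed push leaves $e$ in the root.

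**Writing.** In one persistent variable, $p$ keeps its latest pair $e$ together with the registers of a *saved push* of $e$. To write $v$, it first compares $v$ with the value in $e$. If they differ, it replaces $e$ by a pair with the next version and value $v$, resetting the saved push in the same step. It also starts a *fresh push* of $e$ in its volatile registers.

Then, for as long as a read of the root does not show $e$, process $p$ executes one instruction of each push and stores the registers of the saved one. A crash makes the saved push repeat at most one instruction. This is harmless: a repeated read is just a later read, a repeated write or CAS changes nothing, and the response of a CAS is never used.

A write takes effect when its pair enters the root, or at its invocation if the pair is already there. Versions in the root only increase, so R1 holds. A push has $O(\log n)$ instructions, so R2 holds.

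**Cost.** Consider a push, and let $I$ be the interval from its first step to its last, with point contention $k$. By Lemma 1(c), a process whose write is interrupted stays active until it has completed a write. Hence every push in progress belongs to an active process, and at most $K=2k$ are in progress at any time in $I$.

Call a push *new* if it starts in $I$. Each push changes at most one shared leaf. So during $I$, the pushes that are not new change at most $K$ shared leaves. Call the other shared leaves *clean*.

If a new push moves beyond a clean leaf during $I$, then another new push changed that leaf between its read and its CAS. We say that the former *passes* the leaf at the first such change. The latter has passed all earlier clean leaves and never passes this one.

For $i\le K$, at most $K-i$ of the new pushes in progress at any time have passed $i$ clean leaves. This holds for $i=0$. For $i>0$, the count can rise only when a push changes the $i$th clean leaf. That push is not counted, but both it and all the counted pushes have passed $i-1$ clean leaves, so the bound follows by induction.

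In particular, no new push passes $K$ clean leaves. Our push therefore visits at most $\min(2K,L)$ shared leaves and has $O(\min(k,\log n))$ instructions.

Applied to the fresh push, this bounds the steps of one write in terms of the contention during that write. An attempt creates at most two pairs, one with its token and one with $\infty$, and their saved pushes lie within the attempt. It also invokes $O(f+1)$ writes and repeats at most $f$ saved instructions. Its writes therefore take $O(f+\min(k,\log n))$ steps in total, where $k$ is now the contention of the attempt. Each step is at most one RMR in every model, so R3 holds. ∎
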